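# The Price of Partial Matching in Dynamic Treatment Regimes: A Sharp Two-Thirds Law for Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-aware learning estimates a $T$-stage treatment regime from patients whose treatments agree with it only in part, weighting each patient by the number of agreements. Its Fisher consistency is known under a dominance condition, and we determine what is lost in a natural example where that condition fails. Treatments are binary, regimes are unrestricted, and each treatment history has an independent standard Gaussian immediate reward. For every log-concave weight that allows $m$ mismatches on average, with $1\le m=o(T)$, we find the exact first-order regret of the population maximizer. It lies between $\kappa m^{2/3}T^{1/3}$ and $3\kappa m^{2/3}T^{1/3}$, where $\kappa\approx0.586$ is given by the first zero of the Airy function. The $k$-partially matching estimator attains the upper end and geometric weights attain the lower end. Thus one permitted mismatch already costs order $T^{1/3}$, and at a given $m$ the best log-concave weight improves on that estimator by exactly a factor of three. In the same example, the linear stage-aware objectives attain a limiting fraction $(\pi\log2)^{-1/2}\approx0.678$ of the optimal value.

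## 1 Introduction

A dynamic treatment regime (DTR) chooses each of a patient's $T$ treatments from the history available at that stage. Value-search methods such as outcome weighted learning (Zhao et al., 2015) maximize an inverse probability weighted estimator (IPWE) of the regime's value. This estimator uses only patients who follow the regime at every stage, a fraction $2^{-T}$ of a balanced trial.

Ye, Zhou, Zhu and Qu (2024) call this the curse of full-matching and propose to relax it. Their $k$-IPWE uses the patients who match the regime at exactly $k$ stages. Their general framework weights the $k$-IPWEs by a function $\phi(k)$, and a linear $\phi$ gives Stage-Aware Learning (SAL), with Stage Weighted Learning (SWL) as a variant. They prove that SWL is Fisher consistent exactly under a condition called optimal treatment dominance.

This leaves two questions. How much is lost when dominance fails, and how much of the loss can a better $\phi$ recover? One might expect that allowing a single mismatch among many stages is almost free.

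In this paper, we answer both questions for a Gaussian reward tree, in which every treatment interacts with all earlier ones. Our results concern population maximizers over all regimes, so they describe an error that more data cannot remove.

Our contributions are as follows. First, for all log-concave weights with mean mismatch number $1\le m=o(T)$, we give an asymptotic formula for the regret, including its constant. The order is $m^{2/3}T^{1/3}$, which is much larger than $m$.

Second, we show how far the $k$-IPWE can be improved within this family. Among log-concave weights with the same $m$, it is asymptotically the worst, and the best one has a third of its regret.

Third, we compute the value of SAL and SWL in the same example. We also show that ignoring the last few stages achieves at least the same effective sample size as partial matching, with regret only $O(m\log(eT/m))$.

Section 2 reviews the objectives and related work. Section 3 constructs the example, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

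## 2 Background

### 2.1 Notation and Preliminary

Treatments $A_1,\dots,A_T$ take values in $\{-1,1\}$, the history at stage $t$ is $H_t$, and the total reward is $R$. We assume sequential randomization with positive propensities $\pi_t$. A regime $D=(D_1,\dots,D_T)$ has value $V(D)$, the expected reward when $D$ is followed. We write $V^*=\max_DV(D)$ and $\mathrm{Reg}(D)=V^*-V(D)$. For real $x$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 2.2 Partial-Matching Objectives

Let $K=\sum_t\mathbb I\{A_t=D_t(H_t)\}$ be the matching number. For a weight $\phi\ge0$ on $\{0,\dots,T\}$, the objective of Ye et al. (2024) is

$$
V_\phi(D)=\mathbb E\left[\frac{R\,\phi(K)}{\prod_t\pi_t(A_t\mid H_t)}\right].\tag{1}
$$

The $k$-IPWE has $\phi=\mathbb I\{\cdot=k\}$, and SAL has $\phi(k)=k/T$. SWL replaces $\phi(K)$ by $\sum_t\omega_t\mathbb I\{A_t=D_t(H_t)\}$ for stage importance scores $\omega_t$.

We call $\phi$ *log-concave* if its support is a nonempty interval and $\phi(k)^2\ge\phi(k-1)\phi(k+1)$. This covers the indicator, linear and binomial weights considered by Ye et al., as well as threshold weights and geometric weights $\phi(k)=\theta^{T-k}$.

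### 2.3 Fisher Consistency and Related Works

Laha et al. (2024, 2025) study which surrogate losses are Fisher consistent for the full-matching objective. Dembczyński et al. (2012) give worst-case comparisons between Hamming and exact-match losses in multi-label classification. Si, Stephens and Moodie (2025) discount each mismatch by a factor and prove consistency when that factor tends to zero. Geometric weights correspond to the optimal $\varepsilon$-soft policies of reinforcement learning (Sutton and Barto, 2018). Laidlaw, Russell and Dragan (2023) study when acting greedily with respect to the random policy's action values is optimal, which is dominance under balanced randomization. To our knowledge, no sharp regret asymptotics for the maximizers of (1) have been obtained.

Trees with independent rewards are a classical test case for search (Karp and Pearl, 1983; Aldous, 1992). The closest mathematical work concerns branching processes whose variance decreases over time. Fang and Zeitouni (2012) found a correction of order $T^{1/3}$ to the maximum, and Mallein (2015) and Maillard and Zeitouni (2016) identified its Airy constant. Nolen, Roquejoffre and Ryzhik (2015) treated the corresponding differential equation.

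We take the Airy mechanism from these papers, and the many-to-one formula from the general theory (Shi, 2015). Their results do not directly give ours, for three reasons. We need the unweighted reward along the maximizing path, rather than the weighted maximum. Our objective includes the optimized subtrees entered after a mismatch. Finally, our weights may decay on a time scale much shorter than $T$.

## 3 Methodology

### 3.1 The Gaussian Reward Tree

Identify treatment histories with the vertices of a binary tree of depth $T$. Give each non-root vertex $v$ an independent variable $\xi_v\sim N(0,1)$, and let

$$
R(a)=\sum_{t=1}^T\xi_{(a_1,\dots,a_t)},\qquad a\in\{-1,1\}^T.
$$

The array $\xi$ is the environment, drawn once and shared by all patients. A regime selects one child of every internal vertex. For a given $\xi$, objective (1) equals $\sum_aR(a)\phi(K(a))$, whatever the propensities. We write $\tilde D_\phi$ for any maximizer. From now on, $\mathbb E$ averages over $\xi$.

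**Remark 1.** If $\xi$ is instead a baseline covariate, the construction is a single data distribution. The expected regrets below are then the ordinary regrets for that distribution.

Put $\beta=\sqrt{2\log2}$. We use the following fact about the maximum of a branching random walk (Addario-Berry and Reed, 2009):

$$
\mathbb EV^*=\beta T-\frac{3}{2\beta}\log T+O(1).\tag{2}
$$

### 3.2 Mismatch Hazards

For a fixed regime, treatment sequences correspond one-to-one to mismatch patterns $z\in\{0,1\}^T$. Draw $z$ from the exchangeable law $\nu(z)\propto\phi(T-|z|)$, where $|z|=\sum_tz_t$. Up to a positive constant, $V_\phi(D)$ is the expected reward when $D$ is overridden at the stages with $z_t=1$. Let

$$
m=\sum_z|z|\,\nu(z)
$$

be the *mean mismatch number*.

Extend $\phi$ by zero and put $w(n,i)=\sum_j\binom nj\phi(T-i-j)$. In state $(n,i)$, meaning that $n$ stages remain and $i$ mismatches have occurred, the next stage is a mismatch with probability

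$$
\epsilon(n,i)=\frac{w(n-1,i+1)}{w(n,i)}.
$$

The *hazards* are $\epsilon_n=\epsilon(n,0)$, with $\epsilon_n=1$ if $w(n,0)=0$. For a given starting state, let $\rho(d)$ be the largest probability of any one pattern on the next $d$ stages, with $\rho(0)=1$.

**Proposition 1.** *Let $\phi$ be log-concave with $m>0$.*

1. *For every $n$, $m/T\le\epsilon_n\le m/n$.*
2. *If $n\ge2$ and $\epsilon_n<1$, then $\epsilon_n\le\epsilon_{n-1}\le\epsilon_n\min\{n/(n-1),\,1/(1-\epsilon_n)\}$.*
3. *If $n\ge5$ and $\epsilon_n\le1/8$, then from either state $(n,0)$ or $(n-1,1)$ we have $\sum_d\rho(d)\le C\min(n,1/\epsilon_n)$, for an absolute constant $C$.*

The $k$-IPWE has $m=T-k$ and $\epsilon_n=\min(m/n,1)$. Geometric weights have $\epsilon_n=m/T$. These are the two extremes in part 1.

## 4 Theoretical Results

### 4.1 The two-thirds law

Let $a_1\approx-2.3381$ be the largest zero of the Airy function $\mathrm{Ai}$, and define

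$$
\lambda_0=(\log2)^{1/3}|a_1|,\qquad\kappa=\frac{\lambda_0}{3\beta}\approx0.5858,\qquad\Lambda=\sum_{n=1}^T\epsilon_n^{2/3}.
$$

**Theorem 1.** *In the Gaussian reward tree, consider any sequence of horizons and log-concave weights with $m\ge1$ and $m/T\to0$. Then*

$$
\mathbb E\max_{\tilde D_\phi}\left|\mathrm{Reg}(\tilde D_\phi)-\kappa\Lambda\right|=o(\Lambda),
$$

*where the maximum is over all maximizers of* (1).

Proposition 1 gives $m^{2/3}T^{1/3}\le\Lambda\le3m^{2/3}T^{1/3}$. Evaluating $\Lambda$ at the two extremes yields the following.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
\kappa-o(1)\le\frac{\mathbb E\,\mathrm{Reg}(\tilde D_\phi)}{m^{2/3}T^{1/3}}\le3\kappa+o(1).
$$

*The ratio tends to $\kappa$ for geometric weights and to $3\kappa\approx1.757$ for the $(T-m)$-IPWE.*

In particular, the $(T-1)$-IPWE has regret asymptotic to $3\kappa T^{1/3}$. Since the corollary holds along every sequence, it is also uniform. There is $c_0>0$ such that every log-concave weight with $1\le m\le c_0T$ has expected regret at least $0.58\,m^{2/3}T^{1/3}$. A small fixed mismatch rate therefore costs a fixed fraction of the optimal value.

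The exponent has a simple heuristic explanation. A good path passes through vertices whose subtrees are better than typical, by some margin $x$. Keeping this margin small restricts the choice of paths and costs order $x^{-2}$ per stage. A mismatch forfeits the margin and costs $\epsilon x$ per stage. The objective balances the two at $x\asymp\epsilon^{-1/3}$. Only the first cost, a third of the total, is paid when the regime is followed without mismatches.

**Remark 2.** Some shape restriction is necessary. Adding a constant to the full-matching weight leaves its maximizer optimal, yet can produce any $m\in(0,T/2)$.

### 4.2 The value of SAL and SWL

SAL has $m=(T-1)/2$, outside the range of Theorem 1. Its value can be computed directly.

**Theorem 2.** *In the Gaussian reward tree, SAL and SWL with any positive importance scores almost surely have the same maximizer $\tilde D$, and*

$$
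\mathbb EV(\tilde D)=\sqrt{2/\pi}\sum_{n=1}^T\sqrt{1-2^{-n}}.
$$

*As $T\to\infty$, $V(\tilde D)/V^*\to(\pi\log2)^{-1/2}$ in probability.*

Hence no choice of positive importance scores reduces the loss. Under balanced randomization, dominance fails with probability tending to one.

### 4.3 Comparison with truncated matching

Under balanced randomization, define the *effective sample fraction* of a patient weight as its squared mean divided by its second moment. It is $2^{-T}$ for full matching. The *$\tau$-truncated objective* requires a full match on the first $T-\tau$ stages and ignores the rest. Its effective sample fraction is $2^{\tau-T}$. Let $D^{(\tau)}$ follow its maximizer for $T-\tau$ stages and then always give treatment $1$.

**Theorem 3.** *Let $1\le m=o(T)$ and $\tau=\lceil m\log_2(eT/m)\rceil$. Every nonnegative weight $\phi$ with mean mismatch number $m$ has effective sample fraction at most $2^{\tau-T}$. In the Gaussian reward tree,*

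$$
\mathbb E\,\mathrm{Reg}(D^{(\tau)})=O\{m\log(eT/m)\}=o(m^{2/3}T^{1/3}).
$$

In this example and range of $m$, truncation therefore has at least the effective sample size of any log-concave weight, and regret of smaller order.

## 5 Discussion

For Gaussian reward trees and small mismatch rates, we have found the regret of every log-concave partial-matching objective. At a fixed mean mismatch number, changing the weight gains at most a factor of three. Changing which stages may mismatch gains an unbounded factor.

The results have limits. They describe one reward model, with unbounded rewards and unrestricted regimes, and they do not measure estimation error. The factor of three compares weights with equal $m$, which need not have equal effective sample size. Theorem 1 is asymptotic, and lower-order terms such as the logarithm in (2) matter at short horizons. For mismatch rates above $c_0$, we have treated only SAL and SWL.

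## References

- L. Addario-Berry and B. Reed. Minima in branching random walks. *Ann. Probab.* 37:1044–1079, 2009.
- D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.* 1:281–293, 1992.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- K. Dembczyński, W. Waegeman, W. Cheng and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Mach. Learn.* 88:5–45, 2012.
- M. Fang and O. Zeitouni. Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.* 149:1–9, 2012.
- S. G. Hoggar. Chromatic polynomials and logarithmic concavity. *J. Combin. Theory B* 16:248–254, 1974.
- R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artif. Intell.* 21:99–116, 1983.
- N. Laha, A. Sonabend-W, R. Mukherjee and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Ann. Statist.* 52:679–707, 2024.
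- N. Laha, N. Chapagain, V. Cicherski and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.
- C. Laidlaw, S. Russell and A. Dragan. Bridging RL theory and practice with the effective horizon. arXiv:2304.09853, 2023.
- P. Maillard and O. Zeitouni. Slowdown in branching Brownian motion with inhomogeneous variance. *Ann. Inst. H. Poincaré Probab. Statist.* 52:1144–1160, 2016.
- B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.* 125:3958–4019, 2015.
- J. Nolen, J.-M. Roquejoffre and L. Ryzhik. Power-like delay in time inhomogeneous Fisher-KPP equations. *Comm. Partial Differential Equations* 40:475–505, 2015.
- Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151, Springer, 2015.
- C. Si, D. A. Stephens and E. E. M. Moodie. Information borrowing from partially compatible trajectories for estimation of dynamic treatment regimes. arXiv:2512.10069, 2025.
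- R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.
- H. Ye, W. Zhou, R. Zhu and A. Qu. Stage-aware learning for dynamic treatments. arXiv:2310.19300, 2024.
- Y.-Q. Zhao, D. Zeng, E. B. Laber and M. R. Kosorok. New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* 110:583–598, 2015.

## Appendix A. Theoretical proof

We repeatedly use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). If $f$ is an $L$-Lipschitz function of independent unit-variance Gaussians, then $\mathbb Ee^{q(f-\mathbb Ef)}\le e^{q^2L^2/2}$ for all real $q$.

### A.1 Proof of Proposition 1

Convolution preserves log-concavity (Hoggar, 1974), so $w(n,\cdot)$ is log-concave. Since $w(n,i)=w(n-1,i)+w(n-1,i+1)$, the hazard $\epsilon(n,i)$ is nonincreasing in $i$ where it is defined. Exchangeability of the next two stages gives

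$$
\epsilon(n,i)=\{1-\epsilon(n,i)\}\,\epsilon(n-1,i)+\epsilon(n,i)\,\epsilon(n-1,i+1),
$$

omitting any term of probability zero. Consequently, where these quantities are defined,

$$
\epsilon(n-1,i+1)\le\epsilon(n,i)\le\epsilon(n-1,i)\le\frac{\epsilon(n,i)}{1-\epsilon(n,i)}.
$$

Let $J$ be the number of remaining mismatches in state $(n,i)$. Its mean is $\mu=n\epsilon(n,i)$. Conditioning on a match reweights its law by the decreasing function $1-J/n$. Conditioning on a mismatch reweights it by $J$ and then subtracts one. Hence

$$
(n-1)\epsilon(n-1,i)\le\mu,\qquad(n-1)\epsilon(n-1,i+1)\ge\mu-1.\tag{3}
$$

This proves part 2. Part 1 follows by induction from $\epsilon_T=m/T$, noting that $w(n,0)=0$ is possible only when $n<m$.

For part 3, start from a state $(n,i)$ with $n\ge4$ and $\mu\le n/8$, and put $d_0=\lfloor n-2\mu\rfloor\ge n/2$. For $1\le d\le d_0$, (3) gives $\epsilon(n-d+1,i)\le1/2$, that is, $w(n-d,i+1)\le w(n-d,i)$. By log-concavity the all-match pattern is then the most likely one, so $\rho(d)\le(1-\mu/n)^d$.

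Each of the at most $2\mu+1$ remaining terms is at most $\rho(d_0)\le e^{-\mu/2}$. Together with $\rho\le1$, this gives $\sum_d\rho(d)\le Cn/(\mu+1)$. Apply this to $(n,0)$, and to $(n-1,1)$ using the second inequality in (3). ∎

### A.2 Proof of Theorem 1

We first rewrite the objective as a recursion. We then deduce the theorem from three lemmas, which are proved afterwards.

#### A.2.1 The centered recursion

Fix $\lambda>\lambda_0$. Constants $c,C>0$ may depend on $\lambda$ and other fixed parameters, but not on $T$ or $\phi$. All statements hold far enough along the sequence. Put

$$
n_0=\lceil m(T/m)^{1/6}\rceil,\qquad\gamma_n=\max(\epsilon_n,n^{-5/4}),\qquad e_n=\lambda\gamma_n^{2/3}.
$$

Unless indicated otherwise, sums run over $n_0<n\le T$. By Proposition 1, $\Lambda\ge T^{1/3}$, $n_0\to\infty$, $n_0=o(\Lambda)$, and $\max_{n\ge n_0}\gamma_n\to0$. It follows that

$$
\sum\gamma_n+\sum\epsilon_n\log(1/\epsilon_n)=o(\Lambda),\qquad\sum(1-\epsilon_n)e_n=\lambda\Lambda+o(\Lambda).\tag{4}
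$$

Also $1\le\gamma_{n-1}/\gamma_n\le1+C/n\le1+C\gamma_n^{4/5}$.

The *height* of a vertex is the number of stages remaining there, and $u'$ denotes the sibling of $u$. For $v$ of height $n$, let $U_i(v)$ be the largest expected sum of rewards strictly below $v$ when overrides are drawn from state $(n,i)$. The two subtrees of $v$ are optimized separately, so

$$
U_0(v)=\max_{u\text{ child of }v}\big\{(1-\epsilon_n)(\xi_u+U_0(u))+\epsilon_n(\xi_{u'}+U_1(u'))\big\}.
$$

Each $U_i(v)$ is a maximum of linear forms in $\xi$ whose coefficients are visit probabilities. At depth $d$ below $v$, these sum to one and are at most $\rho(d)$. Its squared Lipschitz constant is therefore at most $\sum_d\rho(d)$.

Define

$$
y_u=\beta(\beta-\xi_u),\qquad\chi_u=-\beta\{\xi_u+U_1(u)-\mathbb EU_1(u)\},\qquad Z(v)=\beta U_0(v)-b_n.
$$

The constant $b_{n_0}$ is chosen in Lemma 1. For $n>n_0$, set $b_n=(1-\epsilon_n)(b_{n-1}+\beta^2-e_n)+\epsilon_n\beta\,\mathbb EU_1(u)$, with $u$ of height $n-1$. The recursion becomes

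$$
Z(v)=\max_{u\text{ child of }v}\big\{(1-\epsilon_n)(Z(u)-y_u+e_n)-\epsilon_n\chi_{u'}\big\}.\tag{5}
$$

By Proposition 1, both $Z(v)$ and $\chi_u$ have squared Lipschitz constant at most $C\min(n,1/\epsilon_n)\le C/\gamma_n$.

#### A.2.2 The main argument

A leaf $a$ determines a path $v_T,\dots,v_0$, indexed by height. Write $y_n=y_{v_{n-1}}$ and $\chi_n=\chi_{v'_{n-1}}$, and let

$$
Y=\sum_{n=1}^Ty_n=\beta(\beta T-R(a)).
$$

Along any path, define $Z_{n_0}=Z(v_{n_0})$ and

$$
Z_n=(1-\epsilon_n)(Z_{n-1}-y_n+e_n)-\epsilon_n\chi_n.\tag{6}
$$

Call the path *selected* if some maximizer $\tilde D_\phi$ follows it. Since $0<\epsilon_n<1$ for $n>n_0$, a selected path attains the maximum in (5) at each such height. Thus $Z_n=Z(v_n)$ on it.

Put $S=\sum\epsilon_nZ_{n-1}$ and $N=\sum\epsilon_n(Z_{n-1})_-$. Summing (6) and using (4) gives

$$
Y+Z_T+S=\lambda\Lambda+\Delta+o(\Lambda),\qquad\Delta=Z_{n_0}+\sum_{n=1}^{n_0}y_n+\sum\epsilon_n(y_n-\chi_n).\tag{7}
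$$

For a fixed path, let $\tilde{\mathbb E}$ denote expectation when the $\xi$ on the path have mean $\beta$ and all others are unchanged. Because $\beta^2=2\log2$, the density of this change is $2e^{-y_u}$ at each path vertex $u$. Under $\tilde{\mathbb E}$, the $y_n$ are $N(0,\beta^2)$.

For any path functional $F$ that respects the symmetries of the tree, this gives the many-to-one formula $\mathbb E\sum_ae^{F(a)-Y(a)}=\tilde{\mathbb E}e^F$. By Markov's inequality, there is a random variable $\Theta\ge0$ with $\mathbb E\Theta\le1$ such that

$$
F(a)\le Y(a)+\log\tilde{\mathbb E}e^F+\Theta\qquad\text{for all }a.\tag{8}
$$

Write $X\preceq X'$ if the maximum of $(X-X')_+$ over selected paths has expectation $o(\Lambda)$. The lemmas give three facts.

- By Lemma 1, $0\preceq Z_T$.
- By Lemma 2 and (8), $|\Delta|+N\preceq Y/q$ for each fixed $q>0$.
- By Lemma 3 and (8), for each $\alpha>0$ and $0<\lambda'<\alpha^{2/3}\lambda_0$, there is $L$ such that $\lambda'\Lambda\preceq Y+\alpha S+LN$.

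Since $S\ge-N$, identity (7) and the first two facts with $q=2$ give $Y\preceq\lambda\Lambda+Y/2$. Hence $Y\preceq2\lambda\Lambda$. As $q$ is arbitrary, the second fact now gives $|\Delta|+N\preceq0$. Therefore

$$
Y+S\preceq\lambda\Lambda,\qquad\alpha^{2/3}\lambda_0\Lambda\preceq Y+\alpha S.
$$

Eliminating $S$ yields

$$
(\alpha^{2/3}\lambda_0-\alpha\lambda)\Lambda\preceq(1-\alpha)Y.
$$

The variable $Y$ does not depend on $\lambda$, so we may let $\lambda\downarrow\lambda_0$. Now $(\alpha^{2/3}-\alpha)/(1-\alpha)\to1/3$ as $\alpha\to1$. Letting $\alpha\uparrow1$ gives $\lambda_0\Lambda/3\preceq Y$, and letting $\alpha\downarrow1$ gives $Y\preceq\lambda_0\Lambda/3$.

Finally, $\mathrm{Reg}(\tilde D_\phi)=Y/\beta-(\beta T-V^*)$. Taking $F=0$ in (8) gives $\mathbb E(V^*-\beta T)_+\le1/\beta$. With (2), this shows

$$
\mathbb E|\beta T-V^*|=O(\log T)=o(\Lambda),\tag{9}
$$

and the theorem follows. ∎

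#### A.2.3 Supporting lemmas

Let $f_0(x)=\mathrm{Ai}\{(2/\beta^2)^{1/3}x+a_1\}$. It satisfies

$$
\tfrac{\beta^2}{2}f_0''=(x-\lambda_0)f_0,\qquad f_0(0)=0,\qquad f_0'(0)>0.
$$

It is positive on $(0,\infty)$, and it and its derivatives decay faster than any power as $x\to\infty$.

**Lemma 1.** *The constant $b_{n_0}$ can be chosen so that $Z$ has a median in $[0,Cn_0]$ at height $n_0$ and, for $v$ of height $n$,*

$$
\mathbb EZ(v)_-\le C/\epsilon_n\quad(n\ge n_0),\qquad\mathbb EZ(v)_-\le C\log(1/\gamma_n)\quad(n\ge2n_0).
$$

*In particular, $\mathbb EZ(\mathrm{root})_-=O(\log T)$.*

**Proof.** *Step 1: a test function.* Let $\mathcal Lf=\frac{\beta^2}2f''+(\lambda-x)f$, so that $\mathcal Lf_0=(\lambda-\lambda_0)f_0$. Choose a smooth $f_1$ with $f_1(0)=0$, $f_1''(0)>0$ and $f_1=-1$ on $[1,\infty)$. Then $\mathcal Lf_1$ is bounded below by a positive constant near $0$ and on $[\lambda+1,\infty)$. On the compact interval in between, $f_0$ is bounded away from zero.

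For small fixed $\delta>0$, the function $\psi=f_0+\delta f_1$ therefore satisfies $\mathcal L\psi\ge c$ on $[0,\infty)$. It also has $\psi(0)=0$, $\psi'(0)>0$, and $\psi<0$ on $[B,\infty)$ for some $B$. Extend $\psi$ to the negative axis as a smooth nonpositive function that is constant near $-\infty$.

Choose $b_{n_0}$ so that $B\gamma_{n_0}^{-1/3}\le Bn_0$ is a median of $Z$ at height $n_0$.

*Step 2: a tail bound.* We show by induction on the height $n\ge n_0$ that

$$
\mathbb P(Z(v)\ge x)\ge g_n(x):=\gamma_n^2e^{-x}\psi(\gamma_n^{1/3}x)_+\qquad\text{for all }x.\tag{10}
$$

Only $0<\gamma_n^{1/3}x<B$ needs checking. For $n=n_0$, the left side is then at least $1/2$, while $g_{n_0}\le C\gamma_{n_0}^2$.

Let $n>n_0$, and write $\epsilon=\epsilon_n$, $\gamma=\gamma_n$ and $s=\gamma^{1/3}x\in(0,B)$. For each child $u$ of $v$, take a uniform variable $W_u$ such that $W_u\le\mathbb P(Z(u)\ge t)$ implies $Z(u)\ge t$. This is the quantile transform of $Z(u)$, randomized independently at any atoms. Put

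$$
\zeta=\frac{\epsilon\chi_{u'}}{1-\epsilon},\qquad x_u=\frac{x}{1-\epsilon}+\zeta+y_u-e_n,
$$

and consider the event

$$
\{W_u\le g_{n-1}(x_u)\}\cap\{W_{u'}>\|g_{n-1}\|_\infty\}.
$$

By (5) and the induction hypothesis, it implies $Z(v)\ge x$. The events for the two children are disjoint. Moreover, $W_u$, $y_u$ and $(\chi_{u'},W_{u'})$ are independent. Tilting $y_u$ by $2e^{-y_u}$ gives

$$
\mathbb P(Z(v)\ge x)\ge\gamma_{n-1}^2\,e^{-x}\,e^{e_n-\epsilon x/(1-\epsilon)}\,\mathbb E\big[e^{-\zeta}\psi(\gamma_{n-1}^{1/3}\tilde x)_+;\ W_{u'}>\|g_{n-1}\|_\infty\big],\tag{11}
$$

where $\tilde x$ is $x_u$ with $y_u$ replaced by an independent $\tilde y\sim N(0,\beta^2)$.

The variable $\zeta$ is centered and satisfies $\mathbb Ee^{q\zeta}\le e^{Cq^2\epsilon}$. Hence $\mathbb Ee^{-\zeta}-1$, $\mathbb E\zeta e^{-\zeta}$ and $\mathbb E\zeta^2e^{-\zeta}$ are all $O(\gamma)$. Since $\|g_{n-1}\|_\infty\le C\gamma^2$, Cauchy–Schwarz shows that removing the restriction on $W_{u'}$ changes the expectation by $O(\gamma)$. Also,

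$$
\gamma_{n-1}^{1/3}\tilde x=s+\gamma^{1/3}(\tilde y+\zeta)+O(\gamma^{4/5})(1+|\tilde y|+|\zeta|).
$$

Using $\psi_+\ge\psi$ and Taylor's formula, the expectation in (11) is at least

$$
\psi(s)+\tfrac{\beta^2}2\gamma^{2/3}\psi''(s)-C\gamma^{4/5}.
$$

Because $0<\epsilon x\le\gamma^{2/3}s$, the factor $e^{e_n-\epsilon x/(1-\epsilon)}$ is at least $1+\gamma^{2/3}(\lambda-s)-C\gamma$. The product of the two is at least

$$
\psi(s)+\gamma^{2/3}\mathcal L\psi(s)-C\gamma^{4/5}\ge\psi(s).
$$

Since $\gamma_{n-1}\ge\gamma$, this proves (10).

*Step 3: the negative part.* Taking $x=1$ in (10) gives $\mathbb P(Z(v)\ge0)\ge c\gamma_n^{7/3}$. The squared Lipschitz constant of $Z(v)$ is at most $C/\gamma_n$, so concentration forces $\mathbb EZ(v)\ge-C\{\log(1/\gamma_n)/\gamma_n\}^{1/2}$. Thus $\mathbb EZ(v)_-^2\le C\gamma_n^{-2}$, which proves the first bound.

For $n\ge2n_0$, let $\ell=\lceil3\log_2(1/\gamma_n)\rceil\le n/2$. Let $M$ be the minimum of $Z(u)_-$ over the $2^\ell$ descendants $u$ lying $\ell$ levels below $v$. These variables are independent, so $\mathbb P(M>0)\le\exp(-c\gamma_n^{-2/3})$. Cauchy–Schwarz then gives $\mathbb EM\le C$.

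Iterating (5) toward a descendant that attains $M$ gives

$$
Z(v)_-\le M+\max\sum_{k=n-\ell+1}^{n}\big(|y_k|+\epsilon_k|\chi_k|\big),
$$

where the maximum is over the $2^\ell$ paths. On each path the summands are independent, and the exponential of each has mean at most $C$. The expected maximum is therefore at most $\log(2^\ell C^\ell)=O(\ell)$. ∎

**Lemma 2.** *There is a path functional $F$ such that $|\Delta|+N\le F$ on selected paths and $\log\tilde{\mathbb E}e^{qF}=o(\Lambda)$ for each fixed $q>0$.*

**Proof.** On a selected path, using the other child in (5) shows that

$$
(Z_n)_-\le G_n+\epsilon_n|\chi_{v_{n-1}}|,\qquad G_n=\big(Z(v'_{n-1})-y_{v'_{n-1}}\big)_-.
$$

Since $\epsilon_n\le\epsilon_{n-1}$, we may take

$$
F=|\Delta|+|Z_{n_0}|+\sum\epsilon_nG_n+\sum\epsilon_n^2|\chi_{v_{n-1}}|.
$$

By concentration, it suffices to show that each term has tilted mean $o(\Lambda)$ and squared Lipschitz constant $o(\Lambda)$.

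*The first two terms.* The tilt moves $Z_{n_0}$ by at most $\beta^2n_0$. By Lemma 1, both quantities are $O(n_0)$ for $|Z_{n_0}|$. The other parts of $\Delta$ are centered under the tilt. The $\chi_n$ depend on disjoint subtrees, so these parts have squared Lipschitz constant at most $C(n_0+\sum\epsilon_n)=o(\Lambda)$.

*The third term.* The $G_n$ depend on disjoint subtrees that the tilt does not affect. The squared Lipschitz constant is at most $C\sum\epsilon_n$. By Lemma 1, the mean is at most $Cn_0+C\sum\epsilon_n\log(1/\epsilon_n)$. Both are $o(\Lambda)$ by (4).

*The fourth term.* Almost everywhere, the gradient of $\chi_{v_{n-1}}$ is $-\beta p_n$. Here $p_n$ is the vector of visit probabilities of an optimal regime started at $v_{n-1}$ in state $(n-1,1)$, with $p_n(v_{n-1})=1$. Proposition 1 gives

$$
\sum_{k\le n}p_n(v_{k-1})\le C/\epsilon_n.
$$

The tilt therefore moves $\chi_{v_{n-1}}$ by at most $C/\epsilon_n$, and the fourth term has tilted mean at most $C\sum\epsilon_n$.

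Now let $n_0<k\le n$. At each depth of the subtree rooted at $v_{k-1}$, the vector $p_n$ has total mass $p_n(v_{k-1})$. At depth $d$ of that subtree, each entry of $p_k$ is at most the $\rho(d)$ of state $(k-1,1)$. Hence $\langle p_n,p_k\rangle\le Cp_n(v_{k-1})/\epsilon_k$. The squared norm of the gradient of the fourth term is at most

$$
C\sum_n\epsilon_n^2\sum_{n_0<k\le n}\epsilon_k\,p_n(v_{k-1})\le C\sum\epsilon_n=o(\Lambda).\qquad∎
$$

**Lemma 3.** *For $\alpha>0$ and $0<\lambda'<\alpha^{2/3}\lambda_0$, there is a constant $L$ such that*

$$
\log\tilde{\mathbb E}e^{-\alpha S-LN}\le-\lambda'\Lambda+o(\Lambda).
$$

**Proof.** Choose $s>0$ with $\eta:=\alpha^{2/3}\lambda_0-\lambda'-2\alpha s>0$. For $x\ge-s$, let

$$
h(x)=f_0\{\alpha^{1/3}(x+2s)\}+\delta.
$$

Then $\frac{\beta^2}2h''=(\alpha x-\lambda'-\eta)(h-\delta)$. This is at most $(\alpha x-\lambda')h$ when $x\ge\lambda'/\alpha$. The same holds on the compact interval $[-s,\lambda'/\alpha]$ if $\delta>0$ is small, because $h-\delta$ is bounded away from zero there.

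Extend $h$ to a smooth positive function that is constant near $-\infty$. For large enough $L$,

$$
\tfrac{\beta^2}2h''\le(P-\lambda')h\quad\text{on }\mathbb R,\qquad P(x)=\alpha x+Lx_-.\tag{12}
$$

We have $c\le h\le C$, and all derivatives of $h$ decay faster than any power.

Set $\epsilon_{T+1}=\epsilon_T$ and $x_n=\epsilon_{n+1}^{1/3}Z_n$. Since $P$ is positively homogeneous,

$$
\alpha S+LN=\sum\epsilon_n^{2/3}P(x_{n-1}).
$$

By (6) and Proposition 1,

$$
x_n=\vartheta_nx_{n-1}+\epsilon_{n+1}^{1/3}\varsigma_n,\qquad\varsigma_n=(1-\epsilon_n)(e_n-y_n)-\epsilon_n\chi_n,
$$

where $\vartheta_n=1-O(\epsilon_n)$ is deterministic. Under the tilt, $\varsigma_n$ is independent of $x_{n_0},\dots,x_{n-1}$. It has mean $O(\gamma_n^{2/3})$, second moment $\beta^2+O(\gamma_n)$, and bounded third absolute moment.

Expand $h$ about $\vartheta_nx_{n-1}$. Since $xh'(x)$ and $xh'''(x)$ are bounded, we obtain, uniformly in $x_{n-1}$,

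$$
\tilde{\mathbb E}[h(x_n)\mid x_{n_0},\dots,x_{n-1}]=h(x_{n-1})+\tfrac{\beta^2}2\epsilon_n^{2/3}h''(x_{n-1})+O(\gamma_n).
$$

By (12) and $h\ge c$, the right side is at most

$$
h(x_{n-1})\exp\{\epsilon_n^{2/3}(P(x_{n-1})-\lambda')+C\gamma_n\}.
$$

Iterating and using $c\le h\le C$ gives

$$
\tilde{\mathbb E}e^{-\alpha S-LN}\le C\exp\Big\{-\lambda'\sum\epsilon_n^{2/3}+C\sum\gamma_n\Big\}.
$$

The claim follows from (4) and $n_0=o(\Lambda)$. ∎

### A.3 Proof of Theorem 2

Let $\bar R(u)$ be the average of $R$ over the leaves below $u$. The SWL objective equals

$$
\sum_{t=1}^T\omega_t\,2^{T-t}\sum_{v\text{ of depth }t-1}\bar R\big((v,D_t(v))\big).
$$

For any positive scores, it is maximized by choosing the child with the larger $\bar R$ at every vertex. SAL is the case of equal scores.

Put $\Delta_v=\{\bar R((v,1))-\bar R((v,-1))\}/2$. Along the chosen path, telescoping gives

$$
V(\tilde D)=\bar R(\mathrm{root})+\sum_v|\Delta_v|.
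$$

Swapping the two subtrees of $v$ preserves the law of $\xi$ and negates $\Delta_v$. It fixes $\Delta_u$ whenever $u\ne v$ is not a descendant of $v$. The jointly Gaussian variables $\Delta_v$ are therefore uncorrelated, and hence independent. At height $n$, their variance is $\frac12\sum_{i=0}^{n-1}2^{-i}=1-2^{-n}$.

The vertex reached at a given height depends only on the $\Delta_v$ at greater heights. The $|\Delta_v|$ along the chosen path are thus independent half-normal variables with these scales. The variable $\bar R(\mathrm{root})$ is centered with variance below one. This gives the stated mean and $V(\tilde D)/T\to\sqrt{2/\pi}$ in probability. By (9), $V^*/T\to\beta$, and $\sqrt{2/\pi}/\beta=(\pi\log2)^{-1/2}$. ∎

### A.4 Proof of Theorem 3

Under balanced randomization the mismatch pattern is uniform, so the effective sample fraction of $\phi(K)$ is $2^{-T}/\sum_z\nu(z)^2$. By Jensen's inequality, $-\log\sum_z\nu(z)^2$ is at most the entropy of $\nu$. Each coordinate of $z$ has mean $m/T$, so subadditivity bounds this entropy by $m\log(eT/m)\le\tau\log2$. This proves the first claim.

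The truncated objective selects the vertex $v$ of depth $T-\tau$ with the largest $\bar R(v)$. Permuting branches below that depth preserves both the law of $\xi$ and the selected vertex. Hence

$$
\mathbb EV(D^{(\tau)})=\mathbb E\max_v\bar R(v).
$$

The rewards below depth $T-\tau$ are centered and independent of those above. By Jensen's inequality, the right side is at least the expected optimal value of a tree of depth $T-\tau$. Applying (2) at both depths gives

$$
\mathbb E\,\mathrm{Reg}(D^{(\tau)})\le\beta\tau+O(\log T).
$$

For $1\le m\le T$ we have $\log T\le m\log(eT/m)$, so this is $O\{m\log(eT/m)\}$. Its ratio to $m^{2/3}T^{1/3}$ is $O\{(m/T)^{1/3}\log(eT/m)\}$, which tends to zero. ∎
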